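\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{How Much Transversality Does ALMA Need?\\ A Sharp Threshold for Clustering Mixture Multilayer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the Mixture Multilayer Stochastic Block Model with $n$ nodes, $L$ layers and edge probabilities of order $p$, and the algorithm ALMA of Fan, Pensky, Yu and Zhang. The theory of ALMA assumes that two tangent spaces meet at a positive angle. If $\kappa_H$ is the cosine of this angle, the existing guarantee requires $(1-\kappa_H)^4\,n\min(n,L)\,p$ to exceed a power of $\log(n+L)$.

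We show that, for two groups of layers, the true threshold is $1-\kappa_H\asymp (nLp)^{-1}+(n^2p)^{-2}$. Well above it, ALMA is consistent from every consistent initialization. For a core--periphery model we find the threshold with its constants and show that the transition is a jump. Below it, both ALMA and the least squares estimator mix the two groups in equal parts and misclassify a fixed fraction of the nodes. This can happen even when ALMA starts at the truth and each single layer reveals its communities exactly. For any number of groups, we reduce the fourth power of $1-\kappa_H$ to the first, at the cost of one additional condition.
\end{abstract}

\section{Introduction}

Networks observed on a common set of nodes, such as brain networks of many subjects, often fall into a few types, each with its own communities. The Mixture Multilayer Stochastic Block Model (MMLSBM) of Jing, Li, Lyu and Xia \cite{jing} describes this situation. Its $L$ layers are divided into $M$ groups, and the layers of a group are independent draws from one stochastic block model on $n$ nodes. One wants to find the groups (between-layer clustering) and the communities of each group (within-layer clustering).

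The method of \cite{jing} is a regularized Tucker decomposition. Later work found the optimal between-layer error \cite{lyu}, computational limits for layers with common communities \cite{lzz}, and methods for more general layers \cite{pensky}. The algorithm ALMA of Fan, Pensky, Yu and Zhang \cite{fan} differs from the Tucker approach in that it fits a separate low-rank matrix to each group. It thus estimates the groups and their connection probabilities through a single least squares problem.

The price is a geometric assumption. Low rank in the layer dimension determines the $M$ probability matrices only up to a rotation, and ALMA relies on the rank constraints to select the right rotation. How firmly they do so is measured by $1-\kappa_H$, where $\kappa_H$ is the cosine of the angle between two tangent spaces. Assumption (A1) of \cite{fan} states that $\kappa_H<1$. It is introduced there to obtain linear convergence, which leaves open whether the angle affects only the speed of the iterations or also their limit.

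We answer this question and determine how far the assumption can be relaxed. Let $p$ be the order of the edge probabilities, and put
\begin{equation}\label{eq:tau}
\tau=\frac1{nLp}+\frac1{(n^2p)^2}.
\end{equation}
Our first result is a lower bound. In a model with two groups and two communities, the least squares estimator jumps from the true rotation to the worst one when $1-\kappa_H$ falls below an explicit $\tau_*\asymp\tau$, and ALMA follows it. The cause is that the noise variance differs from edge to edge, so that a wrong rotation can fit more noise than the right one. Our second result is a matching upper bound: for two groups with any numbers of communities, $1-\kappa_H\gg\tau$ suffices. Our third result weakens the condition of \cite{fan} and improves its error bound for every fixed $M$. The example also shows that one of the two sufficient conditions for (A1) given in \cite{fan} is not sufficient as stated.

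The lower bound concerns the least squares criterion, and ALMA run to convergence. It is not a bound for all estimators. As we explain in Section~\ref{sec:discussion}, a rounding step avoids it.

Sections~\ref{sec:model} and~\ref{sec:alma} recall the model and the algorithm. Section~\ref{sec:theory} states the results, and Section~\ref{sec:comparison} compares them with earlier work. The proofs are in Section~\ref{sec:appendix}, the Appendix. Statements of \cite{fan} are quoted from its arXiv version.

\section{Model framework}\label{sec:model}

Layer $l\in[L]$ belongs to group $z(l)\in[M]$, and group $m$ has $L_m$ layers. Its probability matrix is $P_m=\Theta_mB_m\Theta_m^T$, where $\Theta_m\in\{0,1\}^{n\times K_m}$ is a membership matrix and $B_m$ is symmetric. We observe symmetric matrices $A_l$ whose entries $A_l(i,i')$, $i\le i'$, are independent Bernoulli variables with $\EE A_l=P_{z(l)}$. Put
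\[
\lambda=np\sqrt{L/M},\qquad Q_m=\lambda^{-1}\sqrt{L_m}\,P_m,\qquad W_*(l,m)=L_m^{-1/2}\,\mathbf 1\{z(l)=m\}.
\]
Then $W_*^TW_*=I$ and $\EE A_l=\lambda\sum_mW_*(l,m)Q_m$. Let $G$ be the Gram matrix with entries $\langle Q_j,Q_k\rangle$.

\subsection{Notations}

For matrices, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. The $k$-th singular value of $X$ is $\sigma_k(X)$, and $[X]_K$ is a best approximation of rank at most $K$. A tensor $X$ is a list of symmetric $n\times n$ matrices $X_j$. We write
\[
X(v)=\sum_jv_jX_j,\qquad \|X\|=\max_{\|v\|=1}\|X(v)\|.
\]
The columns of matrices $W,V,\Omega$ are $w_m,v_m,\omega_m$. The projector onto the column space of $\Theta_m$ is $\Pi_m$, and $\Pi^\perp=I-\Pi$ for any projector $\Pi$. The rotation $V_\theta$ has columns $(\cos\theta,\sin\theta)^T$ and $(-\sin\theta,\cos\theta)^T$. We let $\dist(W,W')$ be the minimum of $\|W-W'\|_F$ over permutations and sign changes of the columns of $W$.

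Limits are taken as $n\to\infty$, and $x\gg y$ means $y/x\to0$. Positive constants $c,C$ do not depend on $n,L,p$ or $\kappa_H$. Finally,
\[
N=n+L,\qquad \eps=\frac{\log N}{\sqrt{n\min(n,L)\,p}},\qquad \rho=\frac1{n\sqrt{Lp}}+\eps^2 .
\]

\section{Alternating Minimization Algorithm (ALMA)}\label{sec:alma}

ALMA minimizes $\sum_l\|A_l-\sum_mW(l,m)X_m\|_F^2$ subject to $W^TW=I$ and $\rank X_m\le K_m$. For fixed $W$ the best choice is $X_m=[A(w_m)]_{K_m}$. Hence the least squares estimator maximizes
\[
F(W)=\sum_{m=1}^M\big\|[A(w_m)]_{K_m}\big\|_F^2\qquad\text{subject to } W^TW=I .
\]
One iteration maps $W$ to $W^+$, where
\begin{equation}\label{eq:step}
\widehat Q_m=[A(w_m)]_{K_m},\qquad Y(l,m)=\langle A_l,\widehat Q_m\rangle,\qquad W^+=Y(Y^TY)^{-1/2}.
\end{equation}
The iterates are $W^{(1)},W^{(2)},\dots$, and $F(W^{(t)})$ is nondecreasing.

Given an output $\widehat W$, the layers are clustered by $K$-means on the rows of $\widehat W$. The nodes of group $m$ are clustered by $K$-means on the rows of an orthonormal basis of the column space of $[A(\widehat w_m)]_{K_m}$. We allow any $K$-means solution whose cost is at most twice the optimum. The fractions of misclassified layers and nodes, minimized over relabelings, are $R_{BL}$ and $R_{WL}(m)$.

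\section{Theoretical guarantees and their limits}\label{sec:theory}

\subsection{The criterion for the true probability tensor}

Without noise, the loss at $W=W_*V$, for an orthogonal $M\times M$ matrix $V$, is $\lambda^2f(V)$, where
\[
f(V)=\sum_m\|r_m(V)\|_F^2,\qquad r_m(V)=Q(v_m)-[Q(v_m)]_{K_m}.
\]
In \cite{fan}, $\kappa_H$ is the cosine of the smallest angle between two tangent spaces at $Q$: that of the rank constraints, and that of the set of rotations of $Q$. Equivalently,
\begin{equation}\label{eq:kappa}
1-\kappa_H^2=\min_{\Omega=-\Omega^T\ne0}\ \frac{\sum_m\|\Pi_m^\perp Q(\omega_m)\Pi_m^\perp\|_F^2}{\sum_m\|Q(\omega_m)\|_F^2}.
\end{equation}
Our lower bound uses the following model.

\begin{ex}\label{ex}
Let $M=K_1=K_2=2$ and $L_1=L_2=L/2$, and let $25$ divide $n$. Each group has a core of $4n/5$ nodes and a periphery of $n/5$ nodes. The two cores share $16n/25$ nodes, as independent random cores would on average. With the core listed first,
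\[
B_1=B_2=p\begin{pmatrix}1.2+\delta/4&0.7-\delta\\0.7-\delta&0.2+4\delta\end{pmatrix}.
\]
\end{ex}

Let $x_m(i)=1/2$ on the core of group $m$ and $x_m(i)=-2$ on its periphery. The vectors $e_0=\mathbf 1/\sqrt n$, $e_1=x_1/\sqrt n$ and $e_2=x_2/\sqrt n$ are orthonormal, and
\begin{equation}\label{eq:Qex}
Q_m=e_0e_0^T+a\,(e_0e_m^T+e_me_0^T)+\delta\,e_me_m^T,\qquad a=1/5.
\end{equation}
By \eqref{eq:kappa}, $1-\kappa_H^2=\delta^2/(1+2a^2+\delta^2)$. Therefore
\begin{equation}\label{eq:kappaex}
1-\kappa_H=\tfrac{25}{54}\,\delta^2\,(1+o(1))\qquad\text{as }\delta\to0.
\end{equation}
The matrices $B_m/p$ stay well conditioned as $\delta\to0$, and the condition number of $G$ tends to $26$. Clustering is easy in this model. The expected degrees in a layer are $1.1\,np$ in the core and $0.6\,np$ in the periphery, so one layer reveals its communities exactly when $np\ge C\log n$.

\subsection{Assumptions}

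We keep $M\ge2$ and $K_1,\dots,K_M$ fixed and assume the following throughout.

\medskip\noindent
\textbf{(B1).} Each group has at least $cL$ layers and each community has at least $cn$ nodes. The entries of $B_m$ are at most $Cp$, $\sigma_{K_m}(B_m)\ge cp$, and the condition number of $G$ is at most $C$.

\medskip\noindent
\textbf{(B2).} $p\ge c\log N/N$ and $n\min(n,L)\,p\gg\log^6N$.

\medskip\noindent
Assumption (B1) corresponds to (A2)--(A4) of \cite{fan} with their $\kappa_0$ bounded. Assumption (B2) is the asymptotic form of their sparsity condition, with $\kappa_H$ removed. We do not assume (A1).

\subsection{A sharp threshold for ALMA}

Define
\[
\tau_*=\frac{25}{54}\left[\frac{12}{5\,nLp}+\Big(\frac{25}{13\,n^2p}\Big)^2\right].
\]

\begin{thm}\label{thm:lower}
Consider Example~\ref{ex} with $p\to0$ and $\delta\to0$. Let $\widehat W$ be any of the following:
\begin{itemize}
\item a global maximizer of $F$;
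\item a local maximizer of $F$ with $\|(I-W_*W_*^T)\widehat W\|\le c$, for a small constant $c$;
\item a limit point of ALMA started at $W^{(1)}=W_*V_\theta+o_P(1)$, for a fixed $\theta$ with $0<|\theta|<\pi/4$.
\end{itemize}
{\rm(a)} If $\liminf(1-\kappa_H)/\tau_*>1$, then $\dist(\widehat W,W_*)\to0$ in probability. Here $\theta=0$ is also allowed.

\noindent{\rm(b)} If $\limsup(1-\kappa_H)/\tau_*<1$, then $\dist(\widehat W,W_*V_{\pi/4})\to0$ in probability.

\noindent{\rm(c)} If $\limsup(1-\kappa_H)/\tau_*<1$ and $p\min(L,n^2/L)\gg\log^4N$, the conclusion of {\rm(b)} also holds for every limit point of ALMA started exactly at $W^{(1)}=W_*$.
\end{thm}

Part (b) holds for every fixed small $\theta\neq0$, so it also holds for $W^{(1)}=W_*V_{\theta_n}$ with some $\theta_n\to0$. Thus, below the threshold, ALMA can turn a consistent initialization into an inconsistent estimator for every relation between $n$ and $L$ allowed by (B2).

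\medskip\noindent
\textbf{Sketch of the proof.} We fix the column space of $W$ and study $F$ as a function of the remaining rotation angle. Three effects compete. The first is the misfit of the signal, of order $\delta^2$. The second is the noise absorbed by the estimated eigenvectors, of order $1/(nLp)$. The vector $e_m$ has most of its mass on the periphery, where the noise of group $m$ is weak, so mixed vectors absorb more noise. The third is a bias of order $1/(n^2p)$, which arises because the weight of each layer is correlated with its own noise. It enters the criterion through its square. All three effects turn out to be multiples of $\sin^22\theta$, up to additive constants. The maximizer is therefore $0$ or $\pi/4$, according to the sign of one number.

\subsection{Convergence of ALMA above the threshold}

For two groups, no model is worse than Example~\ref{ex} in order of magnitude.

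\begin{thm}\label{thm:two}
Let $M=2$ and $1-\kappa_H\gg\tau$. Suppose that $\|W^{(1)}-W_*\|_F\le\beta$ with probability $1-o(1)$, where $\beta\to0$. Then
\[
\sup_{t\ge1}\|W^{(t)}-W_*\|_F=O_P\left(\beta+\eps+\sqrt{\frac{\tau}{1-\kappa_H}}\right)=o_P(1).
\]
\end{thm}

The next result covers any number of groups.

\begin{thm}\label{thm:general}
Let $1-\kappa_H\gg\rho$. There is a constant $c_*>0$ such that, if $\|W^{(1)}-W_*\|_F\le c_*(1-\kappa_H)$ with probability $1-o(1)$, then all limit points $\widehat W$ of ALMA satisfy
\[
\|\widehat W-W_*\|_F=O_P\left(\frac1{n\sqrt p}+\frac{\rho}{\sqrt{1-\kappa_H}}\right).
\]
\end{thm}

In both theorems the initialization may depend on the data.

\subsection{Between-layer and within-layer clustering}

\begin{thm}\label{thm:clustering}
{\rm(a)} In the setting of Theorem~\ref{thm:two}, every limit point of ALMA has $R_{BL}=o_P(1)$ and $R_{WL}(m)=o_P(1)$.

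\noindent{\rm(b)} In the setting of Theorem~\ref{thm:general},
\[
R_{BL}=O_P\Big(\frac1{n^2p}+\eps^4\Big),\qquad
R_{WL}(m)=O_P\Big(\frac1{n\min(n,L)\,p}+\frac{\rho^2}{1-\kappa_H}\Big).
\]
{\rm(c)} In the setting of Theorem~\ref{thm:lower}{\rm(b)} or {\rm(c)}, $R_{BL}=o_P(1)$. However, with probability $1-o(1)$, one of the two estimated partitions of the nodes differs from each true partition on more than $n/20$ nodes.
\end{thm}

\subsection{Discussion}\label{sec:discussion}

\begin{rem}\textbf{Sufficient conditions for (A1).}
Lemma~1 of \cite{fan} asserts that (A1) follows from condition (A1(b)), which says that no column space of a $\Theta_m$ lies in the sum of the others. Example~\ref{ex} with $\delta=0$ satisfies (A1(b)) and has $\kappa_H=1$. The implication is correct if all $B_m$ are positive definite. Indeed, suppose that $\sum_{j\ne m}\Omega(j,m)\,\Pi_m^\perp Q_j\Pi_m^\perp=0$. Evaluate this quadratic form at a vector orthogonal to the columns of every $\Theta_k$ with $k\ne j$, but not to those of $\Theta_j$. This gives $\Omega(j,m)=0$.
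\end{rem}

\begin{rem}\textbf{Avoiding the failure.}
The iterates drift slowly, so a bounded number of steps from a consistent start does no harm. One can also round. If $\|W^{(1)}-W_*\|_F\le c$, Lemma~\ref{lem:step} below shows that the column space of $W^{(2)}$ is within $O_P(\eps)$ of the true one, even when $\kappa_H=1$. Then $K$-means misclassifies a fraction $O_P(\eps^2)$ of the layers. The normalized membership matrix of the resulting partition is within $O_P(\eps)$ of $W_*$, and using it as $\widehat W$ gives $R_{WL}(m)=O_P(\eps^2)$. Averaging within estimated groups in this way is suggested in the introduction of \cite{fan} and is used in \cite{lyu}. Theorem~\ref{thm:lower} shows that this step cannot be omitted in general.
\end{rem}

\section{Comparison with existing results}\label{sec:comparison}

To our knowledge, Theorem~1 of \cite{fan} is the only earlier guarantee for ALMA that displays the role of $\kappa_H$. It is stated for $\kappa_H$ bounded away from one, so Theorem~\ref{thm:lower} does not contradict it. Under (B1), its condition and its bound read
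\[
1-\kappa_H\ge C\left(\frac{\log^6N}{n\min(n,L)\,p}\right)^{1/4},\qquad
\|\widehat W-W_*\|_F\le\frac{C\log^2N}{1-\kappa_H}\left(\frac1{n\sqrt p}+\frac1{n\min(n,L)\,p}\right),
\]
and its proof needs an initial error of order $1-\kappa_H$. Theorem~\ref{thm:general} has a weaker condition and a smaller bound, and Theorem~\ref{thm:clustering}(b) removes $\kappa_H$ from the between-layer error. For instance, let $M=2$, $L=n$ and $p=n^{-1/2}$. The earlier condition asks for $1-\kappa_H\ge n^{-3/8}$ up to logarithms, whereas the threshold has order $n^{-3/2}$. On the other hand, \cite{fan} lets $M$ and $K_m$ grow and bounds the number of iterations, which we do not.

The quantities $\rho$ and $\tau$ agree up to logarithms when $L\le n$ and $Lp$ is at most a power of $\log N$. Taking $Lp\asymp\log^5N$ in Theorem~\ref{thm:lower}(c) shows that the first power of $1-\kappa_H$ in the condition of Theorem~\ref{thm:general} cannot be replaced by a smaller one. We do not know whether $\rho$ can be replaced by $\tau$ when $M\ge3$.

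The lower bounds of \cite{lyu,lzz} concern the overall strength of the signal and do not involve $\kappa_H$. The criterion of ALMA is an orthogonal version of the block term decomposition of \cite{delathauwer}, whose condition number is studied in \cite{dewaele}. A condition number describes infinitesimal perturbations, while the jump in Theorem~\ref{thm:lower} comes from terms of second and higher order in the noise. The role of angles in alternating projections is classical \cite{lewis}. So are the inconsistency caused by many nuisance parameters \cite{neyman} and the bias that unequal variances cause in spectral methods \cite{leilin,zcw}. In our example those effects leave the estimated column space of $W$ consistent, and they decide the rotation inside it. Our proofs treat \eqref{eq:step} as ascent for a convex function, as in \cite{journee}.

\section{Appendix}\label{sec:appendix}

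From now on we divide $A$ by $\lambda$, which does not change the iterates. Thus
\[
A_l=\sum_mW_*(l,m)Q_m+\Delta_l,\qquad\EE\Delta_l=0 .
\]
By (B1), $c\le\sigma_{K_m}(Q_m)\le\|Q_m\|\le C$, the entries of $Q_m$ are $O(1/n)$, and $cI\preceq G\preceq CI$. Put
\[
\gamma=1-\kappa_H,\qquad u=(nLp)^{-1/2},\qquad \eta=u/\sqrt n,\qquad\zeta=\sqrt\tau .
\]
Then $\rho=\eta+\eps^2$ and $u\le\zeta\le C\eps$. Since $1/(n\min(n,L)p)\le\zeta$, (B2) gives $\eps\to0$ and
\begin{equation}\label{eq:eps3}
\eps^3=o(\zeta).
\end{equation}
Let $E_m=\Delta(w_{*m})$ and $D_m=\EE E_m^2$. The entries of $\Delta_l$ and $E_m$ have variance at most $C\eta^2$. The matrix $D_m$ is diagonal, has norm at most $Cu^2$, and is constant on the communities of group $m$. Hence it commutes with $\Pi_m$.

Let $\bar\Pi$ project onto the vectors that are constant on the cells of the common refinement of the $M$ partitions. Its rank is bounded. We write $O_2(x)$ for a function of $V$ that is bounded by $Cx$ together with its first two derivatives, and we define $o_2(x)$ similarly. Lemmas~\ref{lem:smooth}--\ref{lem:expand} hold for every model that satisfies (B1) and (B2). They are proved in Section~\ref{sec:aux}.

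\subsection{Proof of Theorem~\ref{thm:lower}}

\subsubsection{Step 1: Deterministic analysis of one iteration}

Call a symmetric matrix $X$ \emph{regular} (for the rank $K$) if $\|X\|\le C_0$, $\sigma_K(X)\ge2c_0$ and $\sigma_{K+1}(X)\le c_0$, for suitable fixed constants. If $\|V-I\|\le c$ and $\|Z\|\le c$, then $(Q+Z)(v_m)$ is regular for the rank $K_m$. Let $(\ell_i,y_i)$ be the eigenpairs of $X$, in decreasing order of $|\ell_i|$, and put
\[
g_K(X)=\|[X]_K\|_F^2,\qquad\Pi(X)=\sum_{i\le K}y_iy_i^T,\qquad\Psi(X)=\sum_{i\le K}\ell_i^{-2}y_iy_i^T .
\]

\begin{lem}\label{lem:smooth}
At a regular matrix, the derivatives of $g_K$, $\Pi$ and $\Psi$ of each fixed order are bounded with respect to the operator norm, uniformly in $n$. Moreover, $Dg_K(X)[Z]=2\langle[X]_K,Z\rangle$ and
\begin{equation}\label{eq:hess}
\tfrac12D^2g_K(X)[Z,Z]=\sum_{i,i'\le K}(y_i^TZy_{i'})^2+2\sum_{i\le K<i'}\frac{\ell_i}{\ell_i-\ell_{i'}}\,(y_i^TZy_{i'})^2 .
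\end{equation}
If $\rank X=K$ and $\Pi=\Pi(X)$, the derivative of $X-[X]_K$ is $Z\mapsto\Pi^\perp Z\Pi^\perp$, and \eqref{eq:hess} equals
\begin{equation}\label{eq:hessK}
2\Tr(\Pi Z^2)-\|\Pi Z\Pi\|_F^2=\|Z\|_F^2-\|\Pi^\perp Z\Pi^\perp\|_F^2 .
\end{equation}
\end{lem}

We separate the rotation from the column space. If $W_*^TW$ is invertible, let $V$ be its orthogonal polar factor and let $H=(I-W_*W_*^T)WV^T$. Then
\[
W=W(V,H):=(W_*S_H+H)V,\qquad S_H=(I-H^TH)^{1/2}.
\]
Define the tensor $R_H$ by $R_H(v)=(Q+E)((S_H-I)v)+\Delta(Hv)$. Then $A(w_m)=(Q+E+R_H)(v_m)$, so that
\[
F(W(V,H))=\Gamma(V,E+R_H),\qquad\text{where}\quad\Gamma(V,Z)=\sum_mg_{K_m}\big((Q+Z)(v_m)\big).
\]
Finally, let $\Xi(l,j)=\langle\Delta_l,Q_j\rangle$ and $H_*=(I-W_*W_*^T)\,\Xi\,G^{-1}$.

\begin{lem}\label{lem:step}
Suppose that $\|\Delta\|\le C\eps$. Then every global maximizer of $F$ has the form $W(V,H)$ with $\|H\|\le C\eps$. Further, let $W=W(V,H)$ be such that all $A(w_m)$ are regular and $b:=\sqrt{f(V)}+\|H\|+\eps\le c$.

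\noindent{\rm(a)} We have $W^+=W(V^+,H^+)$, where $\|V^+-V\|\le Cb$ and $\|H^+-H_*\|\le C\eps b$. Also
\[
\|H^+\|\le C\eps,\qquad\|R_{H^+}\|\le C\eps^2,\qquad\|R_{H^+}-R_{H_*}\|\le C\eps^2b .
\]
{\rm(b)} If $W'^TW'=I$ and $b':=\max_m\|A(w'_m-w_m)\|\le c$, then $F(W^+)\ge F(W')-Cb'^2$.

\noindent{\rm(c)} If $W$ is a local maximizer of $F$ or a limit point of ALMA, then $W$ is a critical point of $F$ under the constraint $W^TW=I$, and $W^+=W$.
\end{lem}

We write $W^{(t)}=W(V^{(t)},H_t)$. When $M=2$, we write $V^{(t)}=V_{\theta_t}$.

\subsubsection{Step 2: Probabilistic estimation}

Let $T$ be the tensor with slices $T_j=\EE\sum_l\Xi(l,j)\Delta_l$. By independence,
\begin{equation}\label{eq:T}
T_j(i,i')=(2-\mathbf 1\{i=i'\})\,Q_j(i,i')\sum_l\Var\Delta_l(i,i'),\qquad\text{so}\quad\|T_j\|_F\le\frac{C}{n^2p}.
\end{equation}

\begin{lem}\label{lem:noise}
{\rm(a)} With probability $1-o(1)$, $\|\Delta\|\le C\eps$. Also $\|E\|=O_P(u)$.

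\noindent{\rm(b)} For all indices, $\|\bar\Pi E_j\bar\Pi\|=O_P(\eta)$ and $\|\Pi_m(E_jE_k-\mathbf 1\{j=k\}D_j)\Pi_{m'}\|=O_P(u\eta)$.

\noindent{\rm(c)} $\|H_*\|^2=O_P(1/(n^2p))$, and $\max_{\|v\|=1}\|\Delta(H_*v)-T(G^{-1}v)\|=o_P(u)$.
\end{lem}

In particular, $\|R_{H_*}\|=O_P(\zeta)$. In all proofs we fix an arbitrarily small exceptional probability. Outside an event of that probability, the $O_P$ and $o_P$ bounds hold as deterministic $O$ and $o$ bounds, and we argue there.

\subsubsection{Step 3: Expansion of the criterion}

\begin{lem}\label{lem:expand}
Let $V$ range over orthogonal matrices for which all $Q(v_m)$ are regular, and let $\|Z\|\le c$. Then
\begin{equation}\label{eq:expand}
\Gamma(V,Z)=\|Q\|_F^2+2\langle Q,Z\rangle-f(V)-2\sum_m\langle r_m(V),Z(v_m)\rangle+\Phi_V(Z)+O_2(\|Z\|^3),
\end{equation}
where $\Phi_V(Z)=\frac12\sum_mD^2g_{K_m}(Q(v_m))[Z(v_m),Z(v_m)]$. The bilinear form of $\Phi_V$ at $(Z,Z')$ is $O_2(\|Z\|\|Z'\|)$. Moreover,
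\[
\Phi_V(E)=h(V)+O_2(u\eta),\qquad h(V)=2\sum_{m,j}V(j,m)^2\,\Tr\big(\Pi(Q(v_m))D_j\big)=O_2(u^2),
\]
and the gradient of $h$ on the orthogonal group vanishes at $I$. The same holds, with the same $E$ and $D_j$, if $Q$ is replaced by another tensor $Q^0$ with $Q^0_m=\Pi_mQ^0_m\Pi_m$ and regular slices.
\end{lem}

\subsubsection{Step 4: The example, and parts (a) and (b)}

Let $Q^0$ be the tensor \eqref{eq:Qex} with $\delta=0$, let $G_0$ be its Gram matrix, and put $\xi=\zeta+|\delta|$. For $v=(\alpha_1,\alpha_2)^T$ write $e_v=\alpha_1e_1+\alpha_2e_2$ and $v^\perp=(-\alpha_2,\alpha_1)^T$. For every unit $v$, the matrix
\[
Q^0(v)=(\alpha_1+\alpha_2)\,e_0e_0^T+a\,(e_0e_v^T+e_ve_0^T)
\]
has rank two, and its nonzero eigenvalues have product $-a^2$. It is therefore regular, with projector $\Pi_v=e_0e_0^T+e_ve_v^T$. Also $f(V)\le2\delta^2$ for every $V$.

Thus Lemma~\ref{lem:step} applies at every $W(V,H)$ with $\|H\|\le c$. Apply part (a) twice and use \eqref{eq:eps3}. For all iterates with $t\ge3$, and by part (c) for every $\widehat W$ in the theorem, we get
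\begin{equation}\label{eq:goodH}
\|H\|\le C\eps,\qquad\|R_H\|\le C\eps^2,\qquad\|R_H-R_{H_*}\|\le C\eps^2(\eps+|\delta|)=o(\xi).
\end{equation}
Fix such an $H$ and let $\psi(\theta)=F(W(V_\theta,H))$. We claim that, uniformly in $H$,
\begin{equation}\label{eq:psi}
\psi(\theta)=\mathrm{const}+\tfrac12(\delta_*^2-\delta^2)\sin^22\theta+o_2(\xi^2),\qquad
\delta_*^2=\frac{12}{5\,nLp}+\Big(\frac{25}{13\,n^2p}\Big)^2 .
\end{equation}
Here and below, ``const'' denotes a quantity that does not depend on $\theta$.

Expand around $Q^0$ with $Z=Q-Q^0+E+R_H$, which has norm at most $C\xi$. The residuals of $Q^0$ vanish at every rotation, so Lemma~\ref{lem:expand} gives
\begin{equation}\label{eq:psi0}
\psi(\theta)=\mathrm{const}+\Phi_\theta(Z)+O_2(\xi^3).
\end{equation}
Here $\Phi_\theta(Z)$ is the sum, over the two columns $v$ of $V_\theta$, of \eqref{eq:hessK} evaluated at $\Pi_v$ and $Z(v)$.

Let $\bar P(i,i')=1+\frac a2\big((x_1+x_2)(i)+(x_1+x_2)(i')\big)$. Since $p,\delta\to0$, we have uniformly
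\[
\sum_l\Var\Delta_l(i,i')=\frac2{n^2p}\big(\bar P(i,i')+o(1)\big).
\]
By \eqref{eq:T}, Lemma~\ref{lem:noise}(c) and \eqref{eq:goodH}, it follows that $\|Z-E-J\|=o(\xi)$, where
\[
J(v)=(Q-Q^0)(v)+Q^0((S_{H_*}-I)v)+\frac4{n^2p}\,\bar P\circ Q^0(G_0^{-1}v)
\]
and $\circ$ is the entrywise product. The correction on the diagonal in \eqref{eq:T} has norm $O(1/(n^3p))$ and is included in the error. We have $\|J\|\le C\xi$ and $J(v)=\bar\Pi J(v)\bar\Pi$. By the left side of \eqref{eq:hessK}, the cross term between $E$ and $J$ involves only the matrices $\bar\Pi E_j\bar\Pi$, so it is $O_2(\eta\xi)$. Hence
\[
\Phi_\theta(Z)=h(V_\theta)+\Phi_\theta(J)+o_2(\xi^2).
\]

\emph{The term $h$.} We have $D_j=2u^2\,(I+a\diag(x_j)+o(1))$. Under the uniform distribution on the nodes, $x_1$ and $x_2$ are independent, with mean $0$, variance $1$ and third moment $-3/2$. Hence $\Tr(\Pi_vD_j)=2u^2\,(2-\frac32a\,\alpha_j^2)+o_2(u^2)$. Multiplying by $2\alpha_j^2$ and summing over $j$ and both columns gives
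\begin{equation}\label{eq:hex}
h(V_\theta)=16u^2-12au^2(\cos^4\theta+\sin^4\theta)+o_2(u^2)=\mathrm{const}+6au^2\sin^22\theta+o_2(u^2).
\end{equation}

\emph{The term $\Phi_\theta(J)$.} The sum of $\|J(v)\|_F^2$ over both columns does not depend on $\theta$. By the right side of \eqref{eq:hessK}, it remains to compute $\Pi_v^\perp J(v)\Pi_v^\perp$. This projection annihilates every matrix of the form $e_0y^T+ye_0^T$, and so every combination of the slices of $Q^0$. Modulo such matrices,
\[
\bar P\circ Q^0(v')\equiv\frac{a^2}2\big((e_1+e_2)e_{v'}^T+e_{v'}(e_1+e_2)^T\big)\qquad\text{for all }v'\in\mathbb R^2 .
\]
Also $\Pi_v^\perp e_{v'}=\langle v',v^\perp\rangle\,e_{v^\perp}$. The matrix $G_0$ has diagonal entries $1+2a^2$ and off-diagonal entries $1$, so
\[
\langle G_0^{-1}v,v^\perp\rangle=-\frac{\alpha_1^2-\alpha_2^2}{4a^2(1+a^2)} .
\]
With $\mu=1/((1+a^2)\,n^2p)$, we obtain
\[
\Pi_v^\perp J(v)\Pi_v^\perp=(\alpha_1+\alpha_2)\big[\delta\,\alpha_1\alpha_2-\mu\,(\alpha_1-\alpha_2)^2\big]\,e_{v^\perp}e_{v^\perp}^T .
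\]
Put $s=\sin2\theta$. Then $2\alpha_1\alpha_2$ equals $s$ for the first column and $-s$ for the second. The two squared norms add up to
\[
(1+s)\big[(\tfrac\delta2+\mu)s-\mu\big]^2+(1-s)\big[(\tfrac\delta2+\mu)s+\mu\big]^2=2\mu^2+\big(\tfrac12\delta^2-2\mu^2\big)s^2 .
\]
Thus $\Phi_\theta(J)=\mathrm{const}+(2\mu^2-\delta^2/2)\sin^22\theta$. Together with \eqref{eq:hex}, this proves \eqref{eq:psi}, because $12au^2+4\mu^2=\delta_*^2$.

\emph{Conclusion.} Changing the sign of a column if necessary, write $\widehat W=W(V_{\hat\theta},\widehat H)$, and take $H=\widehat H$ in $\psi$. By \eqref{eq:kappaex}, $(1-\kappa_H)/\tau_*=(1+o(1))\,\delta^2/\delta_*^2$. Since $\delta_*\asymp\zeta$, we have $\delta_*^2-\delta^2\le-c\xi^2$ in case (a), and $\delta_*^2-\delta^2\ge c\xi^2$ in case (b).

By Lemma~\ref{lem:step}(c), $\psi'(\hat\theta)=0$. So $\sin4\hat\theta=o(1)$, and $\sin^22\hat\theta$ is within $o(1)$ of $0$ or of $1$. We must show that it is near $0$ in case (a) and near $1$ in case (b).

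For a local or global maximizer, this follows from $\psi''(\hat\theta)\le0$ and \eqref{eq:psi}. For a limit point of ALMA, monotonicity and Lemma~\ref{lem:step}(b) give
\begin{equation}\label{eq:mono}
\psi(\hat\theta)\ge F(W^{(4)})\ge\psi(\theta_3)-C\|R_{\widehat H}-R_{H_3}\|^2=\psi(\theta_3)-o(\xi^2).
\end{equation}
By Lemma~\ref{lem:step}(a), $\theta_3=\theta+o(1)$. In case (a) we get $\sin^22\hat\theta\le\sin^22\theta+o(1)$, which excludes the value $1$. In case (b) we get $\sin^22\hat\theta\ge\sin^22\theta-o(1)$, which excludes the value $0$.

\subsubsection{Step 5: Starting at the truth}

The additional condition in (c) says that $\eps^2=o(\eta)$. It also implies $Lp\ge1$ and $\xi\asymp u$. Suppose that a limit point has $\sin^22\hat\theta=o(1)$. We show that this forces $\psi'(0)$ to be unusually small.

The function $\psi$ has period $\pi/2$, so we may take $\hat\theta=o(1)$. Near zero, $\psi''\asymp u^2$ by \eqref{eq:psi}. Since $\psi'(\hat\theta)=0$, relations \eqref{eq:goodH} and \eqref{eq:mono} give $u^2(\theta_3-\hat\theta)^2\le C\eps^6$. Since $W^{(1)}=W_*$, Lemma~\ref{lem:step}(a) gives $|\theta_3|\le C\eps$. Therefore
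\[
|\psi'(0)|\le Cu^2|\hat\theta|\le C(u^2\eps+u\eps^3)\le Cu\eps^2=o(u\eta).
\]

We now compute $\psi'(0)$ from \eqref{eq:psi0}. Dropping $R_H$ and the cubic remainder costs $O(u\eps^2)$. By the left side of \eqref{eq:hessK},
\[
\Phi_\theta(E)=\mathrm{const}+2\sum_m\|E(v_m)e_{v_m}\|^2+O_2(\eta^2).
\]
Differentiating at zero gives $\psi'(0)=U+o(u\eta)$, where
\[
U=4\,\langle E_1e_1-E_2e_2,\ E_1e_2+E_2e_1\rangle+U_1 .
\]
Here $U_1$ comes from $Q-Q^0$. It is a deterministic affine function of the entries of $E$, whose linear coefficients are $O(|\delta|/n)$. The variable $U$ does not depend on the limit point. It suffices to prove that $|U|=o(u\eta)$ has probability tending to zero.

The variables $E_j(i,i')$, $i\le i'$, are independent and centered. Their variances have order $\eta^2$, and their fourth moments are $O(\eta^4)$ because $Lp\ge1$. The squares in $U$ have coefficients $O(1/n)$, so their sum is a constant plus $O_P(\eta^2)=o_P(u\eta)$. What remains is a multilinear polynomial of degree two.

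Take distinct nodes $i,i',i''$, where $i'$ and $i''$ lie in the first periphery and the second core. The coefficient of $E_1(i,i')E_2(i,i'')$ is
\[
4\big(e_1(i')e_1(i'')-e_2(i')e_2(i'')\big)=15/n .
\]
There are at least $cn^3$ such monomials, so the variance is at least $cn\eta^4=c(u\eta)^2$. The influence of a variable, that is, the total variance of the monomials containing it, is $O(\eta^4/n+\delta^2\eta^2/n^2)=O(\eta^4/n)$.

We use two known facts about multilinear polynomials of degree two with variance one. If the standardized variables have bounded third moments and all influences tend to zero, replacing the variables by Gaussian ones changes the distribution function by $o(1)$ uniformly \cite[Theorem~2.1]{moo}. For Gaussian variables, every interval of length $x$ has probability at most $C\sqrt x$ \cite{cw}. Hence $|U|=o(u\eta)$ has probability $o(1)$. This proves (c). \qed

\subsection{Proof of Theorem~\ref{thm:two}}

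We begin with a bound valid for every $M$. Let $\Omega$ be skew-symmetric and let $r=(r_1,\dots,r_M)$. By Lemma~\ref{lem:smooth}, the derivative $Dr(I)\Omega$ has slices $\Pi_m^\perp Q(\omega_m)\Pi_m^\perp$. So \eqref{eq:kappa} and $G\succeq cI$ give
\begin{equation}\label{eq:Dr}
\|Dr(I)\Omega\|_F\ge c\sqrt\gamma\,\|\Omega\|_F .
\end{equation}

Now let $M=2$. Let $q(x)$ be the vector of all minors of order $K_1+1$ of $Q_1+xQ_2$ and of order $K_2+1$ of $Q_2-xQ_1$. It is a polynomial of degree at most $k=\max(K_1,K_2)+1$, and $q(0)=0$. The sum of the squared minors of order $K+1$ of a matrix is the elementary symmetric polynomial of that order in its squared singular values. For a regular matrix of bounded rank, this is comparable to $\sum_{i>K}\sigma_i^2$. Hence
\begin{equation}\label{eq:poly}
\|q(\tan\theta)\|\asymp\sqrt{f(V_\theta)}\le C|\theta|\quad\text{for }|\theta|\le c,\qquad\text{and}\qquad\|q'(0)\|\ge c\sqrt\gamma .
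\end{equation}

Put $\bar\theta=C_1(\beta+\eps+\zeta/\sqrt\gamma)$, which tends to zero. The constant $C_1$ will be large, and the other constants do not depend on it. Suppose that $|\theta_t|>\bar\theta$ for some $t$, and let $t_*$ be the first such time. Lemma~\ref{lem:step}(a) applies at all earlier times. It gives $|\theta_{t_*}|\le C\bar\theta$, and $\|H_t\|\le C\eps$ for $2\le t\le t_*$. It also gives $|\theta_t|\le C(\beta+\eps)$ for $t\le3$, so $t_*>3$.

Write $s_t=\sqrt{f(V^{(t)})}$ and $Z_t=E+R_{H_t}$. By the same lemma and \eqref{eq:eps3},
\[
\|R_{H_t}\|+\|Z_t\|\le C(\zeta+\eps^2s_{t-1}),\qquad3\le t\le t_* .
\]
For $4\le t\le t_*$, monotonicity and Lemma~\ref{lem:step}(b) yield
\[
\Gamma(V^{(t)},Z_t)\ge F(W^{(4)})\ge\Gamma(V^{(3)},Z_t)-C\|R_{H_t}-R_{H_3}\|^2 .
\]
Insert \eqref{eq:expand} on both sides. The terms that do not depend on the rotation cancel. With $y=\zeta+\eps^2(s_{t-1}+s_2)$, we obtain $s_t^2\le s_3^2+C(s_t+s_3)y+Cy^2$, and so $s_t\le C(s_3+y)$. Since $\eps\to0$, induction gives
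\[
s_t\le\phi:=C(s_2+s_3+\zeta)\le C(\beta+\eps),\qquad2\le t\le t_* .
\]

By Lemma~\ref{lem:step}(a), each step up to time $t_*$ now changes the angle by at most $C(\beta+\eps)\le C\bar\theta/C_1$. The angle travels from near $0$ to beyond $\pm\bar\theta$. For large $C_1$, we can therefore choose $k+1$ of the points $\tan\theta_t$, $2\le t<t_*$, at mutual distances at least $\bar\theta/(4k)$. At these points $\|q\|\le C\phi$. Lagrange interpolation gives
\[
\|q'(x)\|\le C\phi/\bar\theta\qquad\text{for }|x|\le2\bar\theta .
\]
Since $q(0)=0$, it follows that $s_2+s_3\le C\phi\,(|\theta_2|+|\theta_3|)/\bar\theta\le C\phi/C_1$. For large $C_1$, the definition of $\phi$ then forces $\phi\le C\zeta$. Finally, \eqref{eq:poly} gives
\[
\sqrt\gamma\le C\|q'(0)\|\le C\zeta/\bar\theta\le C\sqrt\gamma/C_1,
\]
which is false for large $C_1$. Thus $|\theta_t|\le\bar\theta$ and $\|H_t\|\le\beta+C\eps$ for all $t$, which proves the theorem. \qed

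\subsection{Proof of Theorem~\ref{thm:general}}

Write $V=e^\Omega$ with $\Omega$ skew-symmetric, and let $d=\|\Omega\|_F$. A dot denotes the derivative along $s\mapsto e^{s\Omega}$ at $s=1$. By Lemma~\ref{lem:smooth}, both $r(V)$ and $\dot r$ equal $Dr(I)\Omega+O(d^2)$. By \eqref{eq:Dr}, there is a constant $c_1$ such that
\begin{equation}\label{eq:growth}
f(V)\ge c\gamma d^2\quad\text{and}\quad\|\dot r-r\|_F\le\tfrac12\|r\|_F\qquad\text{whenever }d\le c_1\sqrt\gamma .
\end{equation}
In particular, $\dot f=2\langle r,\dot r\rangle\ge f$ in this ball.

Let $Z=E+R$ with $\|R\|\le C\eps^2$. By Lemma~\ref{lem:expand}, the last two terms of \eqref{eq:expand} add up to $h(V)+O_2(u\rho+\rho^2)$. The gradient of $h$ vanishes at $I$, so $|h(V)-h(I)|$ and $|\dot h|$ are at most $Cu^2d^2$. Since $r_m=\bar\Pi r_m\bar\Pi$, the sum over $m$ in \eqref{eq:expand} involves only the matrices $\bar\Pi Z_j\bar\Pi$, whose Frobenius norms are at most $C\rho$. Consequently, for $d\le c_1\sqrt\gamma$,
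\begin{align}
\max\big\{\Gamma(V,Z)-\Gamma(I,Z),\ \dot\Gamma(V,Z)\big\}
&\le-f+C\big(\rho\sqrt f+u^2d^2+(u\rho+\rho^2)\,d\big)\notag\\
&\le-\tfrac12f+C(\rho^2+u^2d^2).\label{eq:key}
\end{align}
The assumption $\rho=o(\gamma)$ gives $u^2\le\eps^2=o(\gamma)$. Hence $\rho^2+u^2d^2=o(\gamma^2)$ in this ball.

We show by induction that
\[
d_t\le\tfrac12c_1\sqrt\gamma\qquad\text{and}\qquad\sqrt{f(V^{(t)})}\le C'c_*\gamma,
\]
for a large constant $C'$ and a sufficiently small $c_*$. This holds for $t=1$. If it holds up to time $t$, Lemma~\ref{lem:step}(a) gives $d_{t+1}\le c_1\sqrt\gamma$ and $\|R_{H_{t+1}}\|\le C\eps^2$. Apply Lemma~\ref{lem:step}(b) with $W=W^{(1)}$ and $W'=W(I,H_{t+1})$. Then $b'\le C(c_*\gamma+\eps^2)$, and
\[
F(W^{(t+1)})\ge F(W^{(2)})\ge F(W(I,H_{t+1}))-C(c_*\gamma+\eps^2)^2 .
\]
By \eqref{eq:key}, $f(V^{(t+1)})\le(Cc_*^2+o(1))\gamma^2$. By \eqref{eq:growth}, $d_{t+1}\le Cc_*\sqrt\gamma$. This closes the induction. The constants that depend on the exceptional probability enter only the $o(1)$ term, so $c_*$ does not depend on that probability.

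Let $\widehat W=W(V,H)$ be a limit point. By Lemma~\ref{lem:step}(c), $\dot\Gamma(V,E+R_H)=0$. Then \eqref{eq:growth} and \eqref{eq:key} give
\[
c\gamma d^2\le f(V)\le C(\rho^2+u^2d^2).
\]
Since $u^2=o(\gamma)$, we get $d\le C\rho/\sqrt\gamma$ and $\sqrt{f(V)}\le C\rho\le C\eps$. As $\widehat W$ is a fixed point, Lemmas~\ref{lem:step}(a) and~\ref{lem:noise}(c) give
\begin{equation}\label{eq:Hhat}
\|H\|\le\|H_*\|+C\eps^2\le C\Big(\frac1{n\sqrt p}+\eps^2\Big).
\end{equation}
The theorem follows from $\|\widehat W-W_*\|_F\le C(d+\|H\|)$. \qed

\subsection{Proof of Theorem~\ref{thm:clustering}}

We use the following consequence of \cite[Lemma~5.3]{leirinaldo}. Suppose that the distinct rows of $X$ are at mutual distances at least $d$. Then $2$-approximate $K$-means applied to $\widehat X$ misclassifies at most $C\|\widehat X-X\|_F^2/d^2$ rows, provided this number is below the smallest class size.

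For $\widehat W=W(V,H)$, compare $\widehat W$ with $W_*V$. This gives $R_{BL}\le C\|H\|^2$, whatever $V$ is. Next,
\[
\big\|[A(\widehat w_m)]_{K_m}-Q_m\big\|\le2\|A(\widehat w_m)-Q_m\|\le C(\|\widehat W-W_*\|_F+u).
\]
The Davis--Kahan theorem then gives $R_{WL}(m)\le C(\|\widehat W-W_*\|_F^2+u^2)$. With \eqref{eq:goodH} and \eqref{eq:Hhat}, these bounds prove (a), (b) and the first claim of (c).

For the second claim of (c), one column of $\widehat W$ is within $o(1)$ of $\pm W_*(1,1)^T/\sqrt2$. By Davis--Kahan, the corresponding basis is, after an orthogonal transformation, within $o(1)$ of $X=[\,e_0,\ (e_1+e_2)/\sqrt2\,]$ in Frobenius norm. The square root of the $K$-means cost of a fixed partition is $1$-Lipschitz in this norm, so it suffices to compare costs for $X$.

The rows of $X$ take three equally spaced values, with squared spacing $25/(8n)$. They correspond to the nodes in two, one and zero cores, whose proportions are $16/25$, $8/25$ and $1/25$. Separating the first set from the other two has cost
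\[
\frac{25}8\cdot\frac{(8/25)(1/25)}{9/25}=\frac19 .
\]
A partition within $n/20$ of either true partition has a class with at least $0.59n$ nodes from two cores and at least $0.11n$ nodes from exactly one core. Its cost is at least
\[
\frac{25}8\cdot\frac{0.59\cdot0.11}{0.70}>0.28>\frac29 .
\]
So it is not a $2$-approximate solution for large $n$. \qed

\subsection{Proofs of auxiliary lemmas}\label{sec:aux}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Surround the intervals $\pm[2c_0,C_0]$ by contours at distance $c_0/2$. For a complex matrix $X'$ with $\|X'-X\|\le c_0/4$, the resolvent $(\ell I-X')^{-1}$ has norm at most $4/c_0$ on these contours. Integrating it against $1$ and $\ell^{-2}$ extends $\Pi$ and $\Psi$ to bounded holomorphic functions on this ball. The projector $\Pi(X')$ has rank $K$ by continuity. Hence $g_K(X')=\Tr(X'^2\Pi(X'))$ is also bounded and holomorphic there. Cauchy's estimates bound all derivatives on the ball of half the radius.

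Near $X$, $g_K$ is the trace of the matrix function that equals $\ell^2$ near the leading $K$ eigenvalues and $0$ near the others. Its gradient is therefore $2[X]_K$. The derivative of a matrix function multiplies the entries of $Z$, in the eigenbasis, by divided differences \cite[Section~V.3]{bhatia}. For $[X]_K$ these equal $1$ if $i,i'\le K$, $\ell_i/(\ell_i-\ell_{i'})$ if $i\le K<i'$, and $0$ if $i,i'>K$. The remaining formulas follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $\widehat W$ be a global maximizer, and let $X$ be the fitted tensor minus $\EE A$. Optimality gives $\|X\|_F^2\le2\langle\Delta,X\rangle$. The multilinear ranks of $X$ are bounded, so $X$ is a sum of boundedly many orthogonal rank-one tensors. Hence $\langle\Delta,X\rangle\le C\eps\|X\|_F$, and $\|X\|_F\le C\eps$. Apply $I-\widehat W\widehat W^T$ in the layer dimension and use $G\succeq cI$. This gives $\|(I-\widehat W\widehat W^T)W_*\|\le C\eps$. The left side is the sine of the largest angle between the two column spaces, which equals $\|H\|$.

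(a) We have $\|A(w_m)-Q(v_m)\|\le Cb$. Therefore $\|A(w_m)-\widehat Q_m\|=\sigma_{K_m+1}(A(w_m))\le Cb$. The matrix $\widehat Q_m-Q(v_m)$ has bounded rank, so its nuclear norm is at most $Cb$. It follows that $(W_*^TY)(j,m)=\langle Q_j+E_j,\widehat Q_m\rangle=(GV)(j,m)+O(b)$.

For a unit vector $w$ orthogonal to the columns of $W_*$, we have $A(w)=\Delta(w)$. Hence the $m$-th entry of $w^TY$ equals $\langle\Delta(w),Q(v_m)\rangle+O(\eps b)$. Also $\|H_*\|\le C\eps$, since $|\langle\Delta(w),Q_j\rangle|\le C\eps$. In matrix form,
\[
W_*^TY=GV+O(b),\qquad(I-W_*W_*^T)Y=H_*GV+O(\eps b).
\]
Thus $(Y^TY)^{-1/2}=V^TG^{-1}V+O(b)$. Consequently,
\[
W_*^TW^+=V+O(b),\qquad(I-W_*W_*^T)W^+=H_*V+O(\eps b).
\]
These give the bounds on $V^+$ and $H^+$. The bounds on $R_{H^+}$ follow from $R_0=0$ and
\[
\|R_H-R_{H'}\|\le C(\|H\|+\|H'\|+\eps)\,\|H-H'\|\qquad\text{for }\|H\|,\|H'\|\le1/2 .
\]

(b) For every $X$, we have $g_{K_m}(X)\ge2\langle X,\widehat Q_m\rangle-\|\widehat Q_m\|_F^2$, with equality at $X=A(w_m)$. Since $W^+$ maximizes $\langle\cdot,Y\rangle$ among matrices with orthonormal columns,
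\begin{equation}\label{eq:ascent}
F(W^+)\ge F(W)+2\langle W^+-W,Y\rangle\ge F(W)+2\langle W'-W,Y\rangle .
\end{equation}
By Lemma~\ref{lem:smooth}, $2Y$ is the gradient of $F$ at $W$, and the right side is at least $F(W')-Cb'^2$.

(c) A local maximizer is a critical point. If $W$ is a limit point, then $F(W^+)=F(W)$, by monotonicity and the continuity of \eqref{eq:step} at $W$. By \eqref{eq:ascent}, $W$ then maximizes $\langle\cdot,Y\rangle$, so it is also a critical point. At a critical point, $Y=W\Lambda$ with $\Lambda$ symmetric. By the proof of (a), $\Lambda=W^TY=V^TGV+O(b)$ is positive definite. Hence $W^+=W$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
(a) Zhou and Zhu \cite{zhou} prove the following. An $N\times N\times N$ tensor of independent Bernoulli entries with means at most $p'$, where $p'\ge c\log N/N$, is within $C\sqrt{Np'}\log N$ of its mean in spectral norm, with probability $1-o(1)$. Apply this to the upper and lower triangular parts of the data, padded with zeros. Division by $\lambda$ gives $\|\Delta\|\le C\eps$.

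By \cite[Corollary~3.6]{bvh} and symmetrization, a symmetric matrix $X$ with independent centered entries satisfies
\[
\EE\|X\|\le C\max_i\Big(\sum_{i'}\EE X(i,i')^2\Big)^{1/2}+C\sqrt{\log n}\,\max_{i,i'}\|X(i,i')\|_{L^s},\qquad s=2\lceil3\log n\rceil .
\]
For $X=E_j$ the first term is $O(u)$. By Bernstein's inequality for the binomial entries, the second is $O(\eta\log n+u^2\log^{3/2}n)=o(u)$.

(b) For unit vectors $x,y$, we have $\Var(x^TE_jy)\le C\eta^2$. This proves the first bound. For the second, let $x,y$ be normalized indicators of communities, so that their entries are $O(n^{-1/2})$. The variable
\[
x^TE_jE_ky=\sum_{i,i',i''}x(i')\,y(i'')\,E_j(i,i')E_k(i,i'')
\]
has mean $\mathbf 1\{j=k\}\,x^TD_jy$, and its coefficients are $O(1/n)$. It contains $O(n^3)$ uncorrelated products of two distinct entries, whose total variance is $O(n\eta^4)$. It also contains $O(n^2)$ independent squares. Their total variance is at most $C\eta^4(1+1/(Lp))=O(n\eta^4)$. Finally, $n\eta^4=(u\eta)^2$.

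(c) We have $\EE\|\Xi\|_F^2\le CL\eta^2=C/(n^2p)$, which bounds $H_*$. Evaluating $\Delta$ at the $j$-th column of $H_*G$ gives
\[
\sum_lX_l-\sum_m\langle E_m,Q_j\rangle E_m,\qquad X_l=\Xi(l,j)\Delta_l .
\]
The second sum is $O_P(\eta u)$. The matrices $X_l$ are independent and symmetric, and their sum has mean $T_j$. Put $\widetilde X_l=X_l-\EE X_l$. By \cite{tropp},
\[
\EE\Big\|\sum_l\widetilde X_l\Big\|\le C\Big(\log n\,\Big\|\sum_l\EE\widetilde X_l^2\Big\|\Big)^{1/2}+C\log n\,\Big(\EE\max_l\|\widetilde X_l\|^2\Big)^{1/2}.
\]
The entries of $\Delta_l$ are bounded by $1/\lambda\le Cn\eta$, and those of $Q_j$ by $C/n$. For a unit vector $y$, expanding the product of the two squared linear forms gives
\[
\EE\big[\Xi(l,j)^2(\Delta_ly)_i^2\big]\le C\eta^4+Cn^{-2}\eta^2\lambda^{-2}\le C\eta^4 .
\]
Hence $\|\sum_l\EE\widetilde X_l^2\|\le CLn\eta^4=Cu^2/(n^2p)$, and the first term is $o(u)$.

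Rosenthal's inequality gives $\EE\,\Xi(l,j)^8\le C\eta^8$ and $\EE\|\Delta_l\|_F^8\le C(n\eta)^8$. By Cauchy--Schwarz, $\EE\|\widetilde X_l\|^4\le Cu^8$. The second term is therefore at most
\[
CL^{1/4}u^2\log n=Cu\,\frac{\log n}{(n^2Lp^2)^{1/4}} .
\]
This is $o(u)$, because $n^2Lp^2=\max(n,L)p\cdot n\min(n,L)p\gg\log^7N$ by (B2).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
Apply Taylor's formula with integral remainder to each $g_{K_m}$ at $Q(v_m)$. Lemma~\ref{lem:smooth} bounds the quadratic term and the remainder, together with their derivatives in $V$. The terms of order zero and one take the form in \eqref{eq:expand}, because $[Q(v_m)]_{K_m}=Q(v_m)-r_m(V)$ and $V$ is orthogonal.

Fix $m$. Let $X=Q(v_m)$, $\Pi=\Pi(X)$, $Z=E(v_m)$ and $\bar Z=\bar\Pi Z\bar\Pi$. The matrix $X$ vanishes on the range of $\bar\Pi^\perp$. Separating the eigenvectors in that range in \eqref{eq:hess}, we obtain
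\[
\tfrac12D^2g_{K_m}(X)[Z,Z]=\tfrac12D^2g_{K_m}(X)[\bar Z,\bar Z]+2\Tr\big(\Pi(Z^2-\bar Z^2)\big)=2\Tr(\Pi Z^2)+O_2(\eta^2).
\]
Since $\Pi=X\Psi(X)X$ and $Q_j=\Pi_jQ_j\Pi_j$, Lemma~\ref{lem:noise}(b) gives
\[
\Tr\Big(\Pi\Big(Z^2-\sum_jV(j,m)^2D_j\Big)\Big)=\Tr\Big(\Psi(X)\,X\Big(Z^2-\sum_jV(j,m)^2D_j\Big)X\Big)=O_2(u\eta).
\]
Summing over $m$ proves the formula for $\Phi_V(E)$. All these traces involve matrices of bounded rank, which also gives $h=O_2(u^2)$.

At $V=I$, each $V(j,m)^2$ has zero derivative along the orthogonal group. So a derivative of $h$ at $I$ equals $2\sum_m\Tr(\Pi_m'D_m)$, where $\Pi_m'$ is the corresponding derivative of $\Pi(Q(v_m))$. Differentiating $\Pi^2=\Pi$ gives $\Pi_m\Pi_m'\Pi_m=\Pi_m^\perp\Pi_m'\Pi_m^\perp=0$. Since $D_m$ commutes with $\Pi_m$, each trace vanishes. The argument used only regularity and $Q_j=\Pi_jQ_j\Pi_j$, so it also applies to $Q^0$.
\end{proof}

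\end{document}
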